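# ROBUST NONPARAMETRIC REGRESSION QUANTILES: QUALITATIVE ROBUSTNESS AND THE ORDER OF A SHAPE CONSTRAINT

Claude

*Autonomous unpublished manuscript*

*Abstract:* Without restrictions on a regression curve, consistency and qualitative robustness are incompatible. We determine which convex shape constraints reconcile them for conditional quantiles of order $\alpha\in[1/2,1]$, the case $\alpha=1$ being a production frontier. The curves are bounded, errors are measured in $L^1$, and the densities are bounded above and, just under the curve, bounded below. For any constraint that is a closed convex cone, contains the constants and is preserved by zooming, there are two possibilities. If it allows arbitrary profiles along some direction, no estimator is consistent and qualitatively robust throughout the model. Otherwise such an estimator exists, with bias $O(\rho^{1/2})$ on Prohorov balls of radius $\rho$ and with gross-error sensitivity bounded uniformly in $\alpha$. To a scale-invariant system of linear differential inequalities, with constant coefficients and bounded degree, we attach an integer order $s$. When $s$ is finite and $\alpha<1$ is fixed, the optimal bias is of exact order $\rho^{s/(s+1)}$. For monotone curves ($s=1$) and concave curves ($s=2$) in any dimension, we find the minimax risk up to constant factors, jointly in the sample size, the quantile order, the fraction of outliers and the size of small errors affecting all observations.

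*Key words and phrases:* Differential inequalities, gross-error sensitivity, maximum bias, minimax risk, production frontier, Prohorov distance, qualitative robustness, quantile regression, shape constraints.

## 1. Introduction

Let $(X,Y)$ be a random vector with law $P$, where $X\in I=[0,1]^d$ is a vector of inputs and $Y$ is a real output. Write $F_x$ for the distribution function of $Y$ given $X=x$. We consider the estimation of the regression quantile
$$q_P(x)=\inf\{y: F_x(y)\ge\alpha\},\qquad 1/2\le\alpha\le1,$$
from $n$ observations that may have been corrupted. In productivity analysis, $q_P(x)$ is a benchmark for the firms that use inputs $x$, and for $\alpha=1$ it is the production frontier. Economic theory rarely gives its functional form. It gives shape constraints, such as monotonicity, concavity, diminishing marginal products or complementarity of inputs.

Cazals, Florens and Simar (2002) and Aragon, Daouia and Thomas-Agnan (2005) obtained resistant benchmarks by conditioning on $X\le x$ instead of $X=x$. Daouia and Ruiz-Gazen (2006) examined these with two tools of Hampel (1971, 1974), qualitative robustness and the influence function. They closed with two reservations about standard regression quantiles. The usual nonparametric estimators are not simple functionals of the joint law, so the same analysis does not apply to them. The parametric ones limit the influence of an outlying output, but not that of an outlying input. This raises the question of whether the obstacles belong to the estimators or to the problem.

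Part of the answer is known. Hable and Christmann (2011) proved qualitative robustness for kernel machines with a fixed penalty, which are not consistent. Hable and Christmann (2013) showed that universal consistency excludes qualitative robustness. In the other direction, Siburg and Strothmann (2021) showed that convergence of stochastically monotone bivariate copulas implies convergence of their conditional laws.

Minimax rates under outliers have been obtained for nonparametric regression by Du, Wang, Balakrishnan, Ravikumar and Singh (2018), Gao (2020), Zhao and Wan (2023), and Li and Neykov (2026). These results do not cover Prohorov neighborhoods, which also allow a small change in every observation. Such changes are studied for other estimation problems by Chao and Dobriban (2023) and Nietert, Goldfeld and Shafiee (2024). We know of no earlier classification of shape constraints by the robustness they allow.

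Section 2 treats all constraints that are closed convex cones, contain the constants and are preserved by zooming. We assume bounded curves and the density conditions H1–H3 below, and we measure errors in $L^1$. A consistent and qualitatively robust estimator then exists if and only if the constraint leaves no direction of the input space free. In that case the constraint is automatically as effective as monotonicity, and both reservations can be removed.

Section 3 finds the exact order of the bias for scale-invariant linear differential inequalities with constant coefficients and bounded degree. For fixed $\alpha<1$, the only possible exponents are
$$0,\quad \tfrac12,\quad \tfrac23,\quad \tfrac34,\quad\dots,\quad 1,$$
and the right one can be read from the inequalities.

We also allow an adversary to replace a fraction $\varepsilon$ of the sample and to move every other observation by at most $\eta$. For monotone curves ($s=1$) and concave curves ($s=2$), the minimax risk is of order
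$$n^{-\frac{s}{s+d}}+\Big(\frac{1-\alpha}{n}\Big)^{\frac{s}{2s+d}}+\varepsilon+\eta+\{(1-\alpha)\eta\}^{\frac{s}{s+1}},\tag{1.1}$$
uniformly in $\alpha\in[1/2,1]$. It is attained by a functional of the empirical law that does not depend on $n$, $\varepsilon$ or $\eta$. For $s=1$, the first term is the frontier rate of Korostelev, Simar and Tsybakov (1995). The exponent of the last term also appears in inequalities between distances of smooth densities (Chae and Walker (2020)).

Examples are given in Section 4, and the proofs are in the Appendix.

## 2. Free Directions and Qualitative Robustness

We write $\|\cdot\|$ for the norm of $L^1(I)$, $|\cdot|$ for the maximum norm of a vector, and $\tau=1-\alpha$. Constraints are imposed on the larger cube $\Omega=(-1,2)^d$, so that the inputs stay away from the edge of the domain of the technology. A *shape constraint* is a set $\mathcal S\subset L^1(\Omega)$ with the following properties.

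S1. $\mathcal S$ is a closed convex cone that contains all constant functions.

S2. If $u\in\mathcal S$, $t>0$ and $a+t\Omega\subset\Omega$, then $x\mapsto u(a+tx)$ belongs to $\mathcal S$.

Condition S2 says that an enlarged piece of an admissible curve is admissible. Let $\mathcal C$ consist of the restrictions to $I$ of those $u\in\mathcal S$ with $0\le u\le1$. These $u$ form a weakly compact subset of $L^2(\Omega)$, so $\mathcal C$ is closed in $L^1(I)$.

Fix $K\ge5$. The model $\mathcal M_\alpha$ is the set of laws $P$ on $I\times\mathbb R$ such that, for almost every $x$:

H1. $X$ has a density $p$ with $1/K\le p(x)\le K$;

H2. $F_x$ is Lipschitz with constant $K$;

H3. $q_P\in\mathcal C$, and $F_x(q_P(x)-t)\le\alpha-t/K$ for $0\le t\le1$.

The inequality in H3 holds, for some $K$, if the conditional density is bounded below on an interval of fixed length just under the quantile. For $\alpha=1$, this means that the density jumps at the frontier. No regularity in $x$ is required of $p$ or $F_x$. Unless stated otherwise, positive constants $c,C$ depend only on $\mathcal S$ and $K$.

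For $\varepsilon,\eta\in[0,1]$, let $\mathcal N(P;\varepsilon,\eta)$ be the set of laws $G$ on $\mathbb R^{d+1}$ that admit a coupling $Z\sim P$, $Z'\sim G$ with $\Pr(|Z-Z'|>\eta)\le\varepsilon$. By Strassen (1965), $\mathcal N(P;\rho,\rho)$ is the closed ball of radius $\rho$ for the Prohorov distance $\pi$. The smallest maximal bias of a functional is
$$B_\alpha(\varepsilon,\eta)=\inf_T\ \sup_{P\in\mathcal M_\alpha}\ \sup_{G\in\mathcal N(P;\varepsilon,\eta)}\|T(G)-q_P\|,\qquad b_\alpha(\rho)=B_\alpha(\rho,\rho).$$

An $(\varepsilon,\eta)$-*corrupted sample* starts from $n$ independent draws from $P$. An adversary, who sees them and may randomize, replaces at most $\varepsilon n$ of them arbitrarily and moves each of the others by at most $\eta$. We write $G_n$ for the empirical law of the result, and $R_{n,\alpha}(\varepsilon,\eta)$ for the minimax expected $L^1$ error over $\mathcal M_\alpha$ and all such adversaries.

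Following Hampel (1971) and Cuevas (1988), estimators $T_n$ with values in $L^1(I)$ are *qualitatively robust* at $P$ if the maps sending $G$ to the law of $T_n$ under $G^n$, $n\ge1$, are equicontinuous at $P$ for the Prohorov distances.

Call a direction $\xi\in\mathbb R^d\setminus\{0\}$ *free* if $\mathcal S$ contains $x\mapsto h(\xi\cdot x)$ for every bounded Borel function $h$.

**Theorem 2.0.1.** *Let $\mathcal S$ satisfy S1–S2, and let $\alpha\in[1/2,1]$. The following are equivalent.*

1. *$\mathcal S$ has no free direction.*
2. *Some sequence of estimators is consistent and qualitatively robust at every $P\in\mathcal M_\alpha$.*
3. *$b_\alpha(\rho)\to0$ as $\rho\to0$.*
4. *$b_\alpha(\rho)=O(\sqrt\rho)$ as $\rho\to0$.*

*When they hold, there is a functional $T$ with values in $\mathcal C$ such that $\{T(G_n)\}$ satisfies 2. For every $P\in\mathcal M_\alpha$, every $G\in\mathcal N(P;\varepsilon,\eta)$ and every $(\varepsilon,\eta)$-corrupted sample,*
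$$\|T(G)-q_P\|\le C(\varepsilon+\sqrt\eta),\qquad E\|T(G_n)-q_P\|\le C\big(n^{-\frac1{d+2}}+\varepsilon+\sqrt\eta\big).\tag{2.1}$$

There is thus no intermediate case, such as a bias that decreases logarithmically. The proof applies the Hahn–Banach theorem in each direction to find a linear inequality satisfied by all admissible curves. By S2, that inequality holds at every small scale. A Fourier argument converts these inequalities into one order of smoothness, and $T$ is then built from tests that are insensitive to small shifts.

By (2.1), $T(P)=q_P$. With $\Delta_z$ the point mass at $z$, it also gives
$$\gamma^*(T,P):=\sup_{z\in\mathbb R^{d+1}}\ \limsup_{\lambda\searrow0}\frac{\|T((1-\lambda)P+\lambda\Delta_z)-T(P)\|}{\lambda}\le C.$$
Measured in $L^1$, the influence of a point is therefore bounded in both the inputs and the output, and the bound does not grow as $\alpha\nearrow1$.

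## 3. Quantitative Robustness: Maximal Bias and Minimax Risk

Let $\mathcal L$ be a nonempty, possibly infinite, family of real polynomials on $\mathbb R^d$, of bounded degree and without constant term. With $\partial=(\partial_1,\dots,\partial_d)$, it defines the *differential constraint*
$$\mathcal S=\{u\in L^1(\Omega):\ L(t\partial)u\ge0\ \text{ for all }L\in\mathcal L,\ t>0\},$$
where the inequalities hold in the sense of distributions. The parameter $t$ makes the constraint invariant under a common rescaling of the inputs, and it is irrelevant when $L$ is homogeneous. Conditions S1–S2 hold. An equation is imposed by including both $L$ and $-L$.

Call $\xi\ne0$ *rigid* if some homogeneous polynomial $Q$ satisfies $Q(\xi)\neq0$ and $Q(\partial)u=0$ for all $u\in\mathcal S$. Put
$$s(\xi)=\begin{cases}\infty,&\text{if $\xi$ is rigid},\\ \max_{L\in\mathcal L}\deg\{t\mapsto L(t\xi)\},&\text{otherwise},\end{cases}$$
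where the zero polynomial has degree $0$. The *order* of the constraint is $s=\min_{\xi\ne0}s(\xi)$.

Say that $\mathcal C$ has *bounded variation* if the gradients of its members are measures of uniformly bounded total variation in the interior of $I$. This is so for monotone curves, and Lemma A.1 shows that it is so whenever $s\ge2$. Put $\eta^*=\eta$ in that case, and $\eta^*=\eta\log(e/\eta)$ otherwise.

**Theorem 3.0.2.** *Let $\mathcal S$ be a differential constraint of order $s$, and let $\alpha\in[1/2,1]$.*

1. *If $s=0$, there is a free direction, and $b_\alpha(\rho)\ge1/16$ for all $\rho>0$.*
2. *If $1\le s<\infty$, then for all $\varepsilon,\eta\in[0,1]$,*
$$c\big\{\varepsilon+\eta+(\tau\eta)^{\frac s{s+1}}\big\}\le B_\alpha(\varepsilon,\eta)\le C\big\{\varepsilon+\eta^*+(\tau\eta)^{\frac s{s+1}}\big\}.\tag{3.1}$$
*In particular, $b_\alpha(\rho)\asymp\rho^{s/(s+1)}$ for fixed $\alpha<1$. If $\mathcal C$ has bounded variation, then $b_1(\rho)\asymp\rho$.*
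3. *If $s=\infty$, then $b_\alpha(\rho)=\rho^{1-o(1)}$ as $\rho\to0$.*

The last term of (3.1) has a simple origin. The constraint tolerates a ripple of wavelength $h$ and height $h^s$. To produce that ripple in the quantile curve, it suffices to move the firms above the curve sideways, by a distance of order $h^{s+1}/\tau$. As $\alpha\nearrow1$, there are fewer such firms to move.

We call a constraint of order $s$ *isotropic* if it has no rigid direction and all members of $\mathcal L$ have degree at most $s$. Put
$$e_n(s)=n^{-\frac s{s+d}}+(\tau/n)^{\frac s{2s+d}}.$$

**Theorem 3.0.3.** *Let $\mathcal S$ be a differential constraint of order $1\le s<\infty$, and let $\alpha\in[1/2,1]$. One functional $T$, with values in $\mathcal C$ and not depending on $n,\varepsilon,\eta$, attains the upper bound in (3.1). For every $(\varepsilon,\eta)$-corrupted sample from any $P\in\mathcal M_\alpha$, it satisfies*
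$$E\|T(G_n)-q_P\|\le C\big\{e_n(s)+\varepsilon+\eta^*+(\tau\eta)^{\frac s{s+1}}\big\},$$
*and $\{T(G_n)\}$ is qualitatively robust at every such $P$. If the constraint is isotropic, then also*
$$R_{n,\alpha}(\varepsilon,\eta)\ge c\big\{e_n(s)+\varepsilon+\eta+(\tau\eta)^{\frac s{s+1}}\big\}.$$

Daouia and Ruiz-Gazen (2006) regarded sensitivity to local shifts as secondary to sensitivity to gross errors. For standard quantiles with $\alpha<1$ and $s<\infty$, the shifts are what determine the Prohorov bias. Moreover, when $s\ge1$ and the density jumps at the boundary, the full frontier can be estimated with a smaller order of bias than any fixed interior quantile.

## 4. Illustration

### 4.1. Example 1

Monotonicity corresponds to $\mathcal L=\{\xi_1,\dots,\xi_d\}$. The function $\sum_ix_i$ remains monotone on $\Omega$ after adding a small multiple of any polynomial, so no direction is rigid. The constraint is isotropic of order 1, and (1.1) holds with $s=1$.

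For fixed $\alpha<1$, a familiar estimator attains the Prohorov exponent $1/2$, provided that also $F_x(q_P(x)+t)\ge\alpha+\kappa t$ for $0\le t\le1$ and some $\kappa>0$. Let $\ell$ be the check function of order $\alpha$. Let $\hat f$ minimize
$$\int\{\ell(y-f(x))-\ell(y)\}\,dG$$
over nondecreasing $f:I\to[0,1]$, with $x$ clipped to $I$.

The integrand is bounded, and Lipschitz in $(y,f(x))$. Also $\int_I\{f(x+\rho\mathbf 1)-f(x-\rho\mathbf 1)\}dx\le2d\rho$. If $\pi(P,G)\le\rho$, the criteria under $P$ and $G$ therefore differ by at most $C\rho$, uniformly in $f$. Under $P$, the criterion at $f$ exceeds its minimum by at least $\kappa\|f-q_P\|^2/(2K)$. Hence $\|\hat f-q_P\|\le C\sqrt{\rho/\kappa}$.

### 4.2. Example 2

Concavity corresponds to $\mathcal L=\{-(a\cdot\xi)^2:|a|=1\}$, and diminishing marginal products to $\mathcal L=\{-\xi_1^2,\dots,-\xi_d^2\}$. Weaker still is the single inequality $\sum_i\partial_i^2u\le0$. Perturbing $\sum_i(x_i-x_i^2/8)$ shows that none of these constraints has a rigid direction, whether or not monotonicity is added. All are isotropic of order 2, so all have the minimax risk (1.1) with $s=2$.

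### 4.3. Example 3

Table 1 collects the orders of several constraints. In the additive cases, the directions other than the coordinate axes are rigid. Additivity alone, although a strong restriction, does not permit qualitative robustness.

Table 1. Optimal Prohorov bias for fixed $\alpha<1$. Except where indicated, $d\ge2$.

| Constraint | $s$ | Order of $b_\alpha(\rho)$ |
|---|---|---|
| Complementary inputs ($\partial_i\partial_ju\ge0$ for $i\ne j$) | 0 | $1$ |
| Additive | 0 | $1$ |
| Monotone in all inputs but one | 0 | $1$ |
| Monotone, with or without additivity | 1 | $\rho^{1/2}$ |
| Monotone, and concave in the first input | 1 | $\rho^{1/2}$ |
| Concave, with or without additivity | 2 | $\rho^{2/3}$ |
| $u^{(m)}\ge0$, with $d=1$ and $m\ge1$ | $m$ | $\rho^{m/(m+1)}$ |
| Harmonic | $\infty$ | $\rho^{1-o(1)}$ |

## 5. Concluding remarks

Under H1–H3, robustness does not require conditioning on $X\le x$. Standard regression quantiles admit consistent and qualitatively robust functionals, with bounded integrated influence, as soon as a constraint satisfying S1–S2 has no free direction. For differential constraints, one integer gives the best possible exponent of the bias.

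The functional of the Appendix uses the constant $K$, and we do not claim that it can be computed efficiently. For anisotropic constraints, the sampling term in Theorem 3.0.3 is only an upper bound. We do not know whether the logarithm in $\eta^*$ is ever needed; it has no effect for fixed $\alpha<1$. Finally, the least favorable input errors depend on the outputs, as Prohorov neighborhoods allow. Errors unrelated to the outputs may be less harmful.

## Appendix: Proofs

In A.1 and A.2, constants may also depend on the integer $r\ge1$.

### A.1. Smoothness implied by a shape constraint

Partition $I$ into cubes of side $2^{-k}$. Let $V_k$ be the space of functions that are polynomials of degree at most $r$ on each cube, and let $\Pi_k$ be the $L^2$ projection onto $V_k$. By equivalence of norms on polynomials, $\Pi_k$ is bounded in $L^1$ on each cube, uniformly in $k$. Put
$$\operatorname{osc}_\eta w(x)=\sup\{|w(x')-w(x)|:x'\in I,\ |x'-x|\le\eta\}.$$

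**Lemma A.1.** *Suppose that $r=1$ and $\mathcal S$ has no free direction, or that $\mathcal S$ is a differential constraint of order at least $r$. There is $A\ge1$ such that, for all $u\in\mathcal C$, $k\ge0$ and $\eta\le2^{-k}$,*
$$\|u-\Pi_ku\|\le\delta_k:=A2^{-kr},\qquad\|\operatorname{osc}_\eta\Pi_ku\|\le C\eta^*.\tag{A.1}$$
*If $r\ge2$, then $\mathcal C$ has bounded variation.*

*Proof.* Take $u\in\mathcal S$ with $0\le u\le1$, extended by zero outside $\Omega$. Let $\Omega'=(-1/2,3/2)^d$ and $\Omega''=(-3/4,7/4)^d$. Fix a smooth $\chi\ge0$, compactly supported in $\Omega$ and equal to 1 on $\Omega''$. For a kernel $\kappa$, write $\kappa_t=t^{-d}\kappa(\cdot/t)$.

*Step 1.* We show that for each $\xi\ne0$ there is a bounded, compactly supported $\kappa$ such that, for all small $t$ and uniformly in $u$,
$$\hat\kappa(\xi)\ne0,\qquad\int_{\Omega'}|\kappa_t*u|\le C_\xi t^r.\tag{A.2}$$

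Under the first hypothesis, some bounded function $h(\xi\cdot x)$ lies outside $\mathcal S$. The Hahn–Banach theorem gives $g\in L^\infty(\Omega)$ with $\int gw\ge0$ for all $w\in\mathcal S$, and $\int g(x)h(\xi\cdot x)dx<0$. Since $\pm1\in\mathcal S$, we have $\int g=0$. The image of $g(x)dx$ under $x\mapsto\xi\cdot x$ is a nonzero real measure, so $\hat g(-\lambda\xi)\ne0$ for some $\lambda>0$.

Take $\kappa(x)=\lambda^{-d}g(-x/\lambda)$. For small $t$ and $a$ in the support of $\chi$, condition S2 gives
$$\kappa_t*u(a)=\int g(x)u(a+\lambda tx)\,dx\ge0.$$
Therefore
$$\int_{\Omega'}|\kappa_t*u|\le\int\chi\,(\kappa_t*u)=\iint u(a)g(x)\{\chi(a-\lambda tx)-\chi(a)\}\,dx\,da\le C_\xi t.$$

Under the second hypothesis, $L(t\partial)u$ is a positive measure for $L\in\mathcal L$ and $t>0$. Its mass on $\Omega''$ is at most $\int|L(-t\partial)\chi|$. Each homogeneous part $L_j$ of $L$ is a linear combination of finitely many polynomials $L(t\,\cdot)$. Hence $L_j(\partial)u$ is a measure whose total variation on $\Omega''$ is bounded uniformly in $u$.

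If $\xi$ is not rigid, choose $Q=L_j$ with $j\ge r$ and $L_j(\xi)\ne0$. If $\xi$ is rigid, choose $Q$ as in the definition of rigidity. Take $\kappa=Q(\partial)\theta$, where $\theta$ is smooth and compactly supported, with $\hat\theta(\xi)\ne0$. For small $t$, we have $\kappa_t*u=t^{\deg Q}\,\theta_t*Q(\partial)u$ on $\Omega'$, which proves (A.2).

*Step 2.* We use the Tauberian division argument of Shapiro (1968). Let $\beta$ be a real Schwartz function whose Fourier transform is compactly supported and equals 1 near the origin. Put $u_k=\beta_{2^{-k}}*u$ and $\gamma=\beta-\beta_2$. The support of $\hat\gamma$ is compact and avoids the origin. By Step 1, finitely many kernels $\kappa^i$ satisfying the integral bound in (A.2) have $\sum_i|\hat\kappa^i|^2>0$ on this support. Thus $\gamma=\sum_i\sigma^i*\kappa^i$, where
$$\hat\sigma^i=\hat\gamma\,\overline{\hat\kappa^i}\Big/\sum_l|\hat\kappa^l|^2$$
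defines Schwartz functions $\sigma^i$. For a multi-index $\nu$ of total degree $m$, and $t=2^{-j}$,
$$\partial^\nu(u_j-u_{j-1})=t^{-m}\sum_i(\partial^\nu\sigma^i)_t*(\kappa^i_t*u).$$

Split $\kappa^i_t*u$ into its parts inside and outside $\Omega'$. The first has $L^1$ norm $O(t^r)$. The second is bounded and is supported at distance at least $1/2$ from $I$, so its convolution with $(\partial^\nu\sigma^i)_t$ is $O(t^r)$ on $I$. For $m\le r+1$ it follows that
$$\|\partial^\nu(u_j-u_{j-1})\|\le C2^{j(m-r)}.$$
The finitely many small $j$, and $u_0$, are covered by $0\le u\le1$. Since $u_k\to u$ in $L^1$, summation gives
$$\|u-u_k\|\le C2^{-kr},\qquad\|\nabla^{r+1}u_k\|\le C2^k,\qquad\|\nabla u_k\|\le C\sum_{j=0}^k2^{j(1-r)}.\tag{A.3}$$
The Bramble–Hilbert inequality $\|w-\Pi_kw\|\le C2^{-k(r+1)}\|\nabla^{r+1}w\|$, applied to $u_k$, now gives the first bound in (A.1). For $r\ge2$, the last bound in (A.3) gives bounded variation.

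*Step 3.* Let $W$ be a cube of the partition, and let $W^*$ be its union with its neighbors. Let $a_W$ be the mean of $u$ on $W^*$, and put $m_W=2^{kd}\int_{W^*}|u-a_W|$. On each cube of $W^*$,
$$|\Pi_ku-a_W|+2^{-k}|\nabla\Pi_ku|\le Cm_W.$$
So $\operatorname{osc}_\eta\Pi_ku\le C\eta2^km_W$ at points of $W$ farther than $\eta$ from its boundary. The remaining points form a fraction at most $2d\eta2^k$ of $W$, and there the oscillation is at most $Cm_W$. Summing over $W$ and using the Poincaré inequality, we get, for every smooth $w$,
$$\|\operatorname{osc}_\eta\Pi_ku\|\le C\eta2^k\sum_W\int_{W^*}|u-a_W|\le C\eta\big(2^k\|u-w\|+\|\nabla w\|\big).$$
With $w=u_k$, this is at most $C\eta(k+1)\le C\eta\log(e/\eta)$. Under bounded variation, let $w\to u$ with $\|\nabla w\|$ bounded to obtain $C\eta$. ∎

### A.2. The functional

**Proposition A.2.** *Suppose that (A.1) holds, and put $\Delta=\varepsilon+\eta^*+(\tau\eta)^{r/(r+1)}$. There is a functional $T$ with values in $\mathcal C$, not depending on $n,\varepsilon,\eta$, such that*
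$$\|T(G)-q_P\|\le C\Delta,\qquad E\|T(G_n)-q_P\|\le C\{e_n(r)+\Delta\}$$
*for all $P\in\mathcal M_\alpha$, all $G\in\mathcal N(P;\varepsilon,\eta)$ and all $(\varepsilon,\eta)$-corrupted samples. The sequence $\{T(G_n)\}$ is qualitatively robust at every $P\in\mathcal M_\alpha$.*

Estimation by tests on nets goes back to Le Cam (1973) and Birgé (1983). The successive refinement used here follows Neykov (2023). The additional task is to find tests that resist shifts.

*Proof. Step 1: construction.* Put $D=31K^4+3$ and $B=2D+3$, and start from $f_0=1/2$. Given $f_{k-1}\in\mathcal C$, write $\delta=\delta_k$. Let $\mathcal G_k$ be a maximal subset of
$$\{f\in\mathcal C:\|f-f_{k-1}\|\le B\delta_{k-1}\}$$
with pairwise distances greater than $3\delta$. One such set, with an ordering, is fixed in advance for each possible $f_{k-1}$.

The projections of its members are $\delta$-separated and lie in a ball of radius $C\delta$ in $V_k$. Comparing volumes gives $\#\mathcal G_k\le\exp(C2^{kd})$.

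Consider each ordered pair $f,g\in\mathcal G_k$ with $\int_I(g-f)_+\ge D\delta$. Average $w=\Pi_k(g-f)$ over the cubes of side $2^{-k}/m$, obtaining a step function $v$. Since $\|w-v\|\le C\|w\|/m\le C\delta/m$, a fixed large integer $m$ ensures that
$$\|g-f-v\|\le3\delta.$$
With $\bar f=\Pi_kf$, define
$$\psi(x,y)=1\{v(x)>0\}\big(1\{y>\bar f(x)\}-\tau\big),$$
where $x$ is clipped coordinatewise to $I$. If $G\psi:=\int\psi\,dG\ge14K^2\delta$, eliminate $f$. Otherwise eliminate $g$.

Let $f_k$ be the first member of $\mathcal G_k$ that no test eliminates, or $f_{k-1}$ if there is none. Since $\|f_k-f_{k-1}\|\le B\delta_{k-1}$, the limit $T(G)=\lim f_k$ exists in $\mathcal C$, and
$$\|T(G)-f_k\|\le2B\delta_k.\tag{A.4}$$

Write $q=q_P$. Call a test *wrong* if it eliminates a curve within $3\delta$ of $q$. Suppose that $\|f_{k-1}-q\|\le B\delta_{k-1}$ and that no test is wrong at stage $k$. By maximality, some $f^*\in\mathcal G_k$ is within $3\delta$ of $q$, and it survives. A survivor $f$ cannot have been tested against $f^*$, so $\|f-f^*\|<2D\delta$ and $\|f_k-q\|\le B\delta_k$. By induction,
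$$\text{no wrong test at stages }1,\dots,k\quad\Longrightarrow\quad\|T(G)-q\|\le3B\delta_k.\tag{A.5}$$

*Step 2: the mean of a test.* We have
$$P\psi=\int_{\{v>0\}}\{\alpha-F_x(\bar f(x))\}\,p(x)\,dx.$$
If $\|q-f\|\le3\delta$, then $\|q-\bar f\|\le4\delta$, so $P\psi\le4K^2\delta$.

If $\|q-g\|\le3\delta$, then $\|q-\bar f-v\|\le7\delta$. Where $v>0$, H2 and H3 give
$$\alpha-F_x(\bar f)\ge K^{-1}\min(v,1)-K|q-\bar f-v|.$$
Also $\int\min(v_+,1)\ge(D-3)\delta$, because $g-f\le1$. Hence $P\psi\ge24K^2\delta$.

*Step 3: the effect of corruption.* Let $\eta\le2^{-k}$. Let $\Gamma$ be the set of points of $I$ within $\eta$ of the boundary of their cube of side $2^{-k}/m$. It occupies a fraction at most $C\eta2^k$ of each such cube. Moving $(x,y)\in I\times\mathbb R$ by at most $\eta$ changes $\psi$ by at most
$$\omega(x,y)=1\{|y-\bar f(x)|\le\eta+\operatorname{osc}_\eta\bar f(x)\}+1_\Gamma(x)\big(1\{y>\bar f(x)\}+\tau\big).$$
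Since $1-F_x(\bar f)\le\tau+K|q-\bar f|$, (A.1) yields
$$P\omega\le C\eta^*+C\tau\eta2^k+K^2\int_\Gamma|q-\bar f|.$$
In both cases of Step 2, the last integral is at most
$$7\delta+\int_\Gamma|v|\le7\delta+C\eta2^k\delta\le7\delta+C\eta.$$

Suppose now that $\delta_k\ge C_1\Delta$, where $C_1\ge A$ is a large constant. Then indeed $\eta\le2^{-k}$, and
$$\tau\eta2^k\le(\delta/C_1)^{1+1/r}(A/\delta)^{1/r}\le\delta/C_1.$$
For $C_1$ large enough, therefore,
$$P\omega+\varepsilon\le8K^2\delta.\tag{A.6}$$
The range of $\psi$ has length at most 1, so $|G\psi-P\psi|\le P\omega+\varepsilon$ for $G\in\mathcal N(P;\varepsilon,\eta)$. Thus $G\psi\le12K^2\delta$ in the first case of Step 2, and $G\psi\ge16K^2\delta$ in the second. No test is wrong at such a stage, and (A.5) gives $\|T(G)-q\|\le C\Delta$.

*Step 4: samples.* Let $P_n$ be the empirical law of the uncorrupted sample. Then $|G_n\psi-P_n\psi|\le P_n\omega+\varepsilon$. If $\delta_k\ge C_1\Delta$, a wrong test therefore requires $|(P_n-P)(\psi\pm\omega)|>\delta$ for one of the signs.

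In both cases of Step 2, $|\psi|+\omega\le4$ and $P(|\psi|+\omega)\le C(\tau+\delta)$. By Bernstein's inequality, such a deviation has probability at most $4\exp\{-c\,a(\delta)\}$, where $a(\delta)=n\delta^2/(\tau+\delta)$.

Write $e=e_n(r)$. The definition of $e$ gives $a(e)\ge e^{-d/r}/2$, and $a(\delta)/\delta$ is nondecreasing. So for $\delta_k\ge e$,
$$a(\delta_k)\ge\frac{\delta_k}{2e}\,\delta_k^{-d/r}\ge c\,\frac{\delta_k}{e}\,2^{kd}.$$
Counting all possible earlier choices, at most $\exp(C2^{kd})$ tests can occur at stage $k$. After enlarging $C_1$, the probability of a wrong test at a stage with $\delta_k\ge C_1(e+\Delta)$ is thus at most $4\exp(-c\delta_k/e)$.

Let $k^*$ be the last such stage, or $0$ if there is none. Applying (A.5) up to the first wrong test,
$$E\|T(G_n)-q\|\le3B\delta_{k^*}+12B\sum_{k=1}^{k^*}\delta_{k-1}\exp(-c\delta_k/e)\le C(e+\Delta).$$

*Step 5: qualitative robustness.* Let $\pi(P,G)\le\rho$. By Strassen's coupling and Markov's inequality, a sample from $G$ agrees with a $(\sqrt\rho,\rho)$-corrupted sample from $P$ with probability at least $1-\sqrt\rho$. Given $\zeta>0$, Step 4 provides $\rho>0$ and $n_0$ such that, for all these $G$ and all $n\ge n_0$, the estimate lies within $\zeta$ of $q$ with probability at least $1-\zeta$.

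It remains to treat the finitely many $n<n_0$. Each $\psi$ is locally constant at $P$-almost every point, because $P$ has a density. Each $f_k$ depends on finitely many tests, so it is locally constant at $P^n$-almost every sample. By the uniform bound (A.4), $T(G_n)$ is continuous at $P^n$-almost every sample. The continuous mapping theorem shows that its law is continuous in $G$ at $P$. ∎

### A.3. Proof of Theorem 2.0.1

If statement 1 holds, apply Lemma A.1 and Proposition A.2 with $r=1$. Since $\eta^*\le C\sqrt\eta$ and $e_n(1)\le2n^{-1/(d+2)}$, we obtain (2.1) and statements 2, 3 and 4.

Conversely, let $\xi$ be free. After renumbering the inputs and rescaling $\xi$, assume that $\xi_1=1$. Under $P_0$, let $X$ be uniform on $I$ and $Y=1/2+U$, where $U$ is independent of $X$ and uniform on $[-4\alpha,4\tau]$. Then $P_0\in\mathcal M_\alpha$, with curve $1/2$.

For an integer $N$, let $I_-$ be the set where the fractional part of $N\xi\cdot x$ is less than $1/2$, and put $I_+=I\setminus I_-$. Shifting $x_1$ cyclically by $1/(2N)$ within each interval $[j/N,(j+1)/N)$ preserves volume and exchanges $I_-$ and $I_+$. Apply this shift to $X$ on the event
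$$\{X\in I_-,\ -1/4<U\le0\}\ \cup\ \{X\in I_+,\ U\le-4\alpha+1/4\},$$
and call the resulting law $P_N$.

The inputs are still uniform. On $I_-$, the conditional density of $U$ vanishes on $(-1/4,0]$ and is doubled on $[-4\alpha,-4\alpha+1/4]$. On $I_+$, the reverse holds. Hence $P_N\in\mathcal M_\alpha$, with curve $1/2-1_{I_-}/4$, and
$$\pi(P_0,P_N)\le1/N,\qquad\|q_{P_N}-q_{P_0}\|=1/8.$$
Thus $b_\alpha(\rho)\ge1/16$ for every $\rho>0$, so 3 and 4 fail. For each $N$, the laws of a consistent estimator under $P_0$ and $P_N$ converge to point masses at distance $1/8$. This excludes equicontinuity at $P_0$, so 2 fails. ∎

### A.4. Ripples allowed by a differential constraint

The use of plane waves to probe differential constraints comes from compensated compactness (Tartar (1979)).

**Lemma A.3.** *Let $\mathcal S$ be a differential constraint of order $1\le s<\infty$, and let $s(\xi)=s$. There are $c_0>0$ and $u_*\in\mathcal S$, smooth on $\overline\Omega$ with values in $[1/4,3/4]$, with the following properties.*

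1. *$u_*+h(\xi\cdot x)\in\mathcal S$ for every smooth $h$ whose derivatives of orders $1,\dots,s$ are bounded by $c_0$.*
2. *If $\mathcal S$ is isotropic, $u_*+v\in\mathcal S$ for every smooth $v$ whose partial derivatives of orders $1,\dots,s$ are bounded by $c_0$.*

*Proof.* Let $M$ be the largest degree in $\mathcal L$, and let $\mathcal E$ be the space of polynomials of degree at most $M$ without constant term. The jet of a smooth $u$ at $x$ is the linear form $j_xu:Q\mapsto Q(\partial)u(x)$ on $\mathcal E$. Let $J$ be the set of jets at $0$ of smooth functions that satisfy the defining inequalities near $0$. It is a convex cone, invariant under dilations of the variable. Its members are nonnegative on every $L(t\,\cdot)$ with $L\in\mathcal L$ and $t>0$.

Suppose that $Q\in\mathcal E$ is annihilated by $J$. By dilation invariance, so is each homogeneous part $Q_i$. Translating and mollifying, we get $Q_i(\partial)u=0$ for every $u\in\mathcal S$. Since $\xi$ is not rigid, $Q_i(\xi)=0$. Consequently the forms $\ell_i:Q\mapsto Q_i(\xi)$ belong to the linear span of $J$. If no direction is rigid, the same argument gives $Q=0$, so $J$ spans the whole dual of $\mathcal E$.

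Choose a local solution $u$ with $j_0u$ in the relative interior of $J$. For $x$ near $0$, the jet $j_xu$ belongs to $J$ and is close to $j_0u$. Put $u_*(x)=1/2+u(\lambda x)-u(0)$, with $\lambda>0$ small. Dilation is a linear automorphism preserving $J$. So the jets $j_xu_*$, $x\in\overline\Omega$, form a compact subset of the relative interior of $J$.

For $L\in\mathcal L$ we have $L_i(\xi)=0$ when $i>s$. Therefore
$$L(t\partial)\{u_*+h(\xi\cdot x)\}=\Big(j_xu_*+\sum_{i=1}^sh^{(i)}(\xi\cdot x)\,\ell_i\Big)\big(L(t\,\cdot)\big).$$
For small $c_0$, the form in parentheses belongs to $J$, and this proves 1. In the isotropic case, $M=s$ and $J$ has nonempty interior. Then $j_xu_*+j_xv\in J$ for small $c_0$, which proves 2. ∎

### A.5. Proofs of Theorems 3.0.2 and 3.0.3

If $s(\xi)=0$, then $L(t\xi)=0$ for all $L\in\mathcal L$ and all $t$. Each $L(t\partial)$ then annihilates every bounded function $h(\xi\cdot x)$, so $\xi$ is free and A.3 applies.

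For $1\le s<\infty$, all upper bounds and qualitative robustness follow from Lemma A.1 and Proposition A.2 with $r=s$. For $s=\infty$, these give $b_\alpha(\rho)\le C_r\rho^{r/(r+1)}$ for every $r$.

It remains to prove the lower bounds, and it suffices to treat each term separately. Take $u_*$ from Lemma A.3, or $u_*=1/2$ if $s=\infty$. Let $P^0$ be the law of $(X,u_*(X)+U)$, with $X$ uniform on $I$ and $U$ independently uniform on $[-4\alpha,4\tau]$.

*The terms $\eta$ and $\varepsilon$.* Adding $\eta/4$ to $Y$ gives a law in $\mathcal M_\alpha$ whose curve is at distance $\eta/4$ from $u_*$. The adversary can produce this law exactly, so bias and risk are at least $\eta/8$.

Adding $\varepsilon/4$ gives a law at total variation distance $\varepsilon/16$ from $P^0$, so the bias is at least $\varepsilon/8$. Under a maximal coupling, the two samples differ in more than $\varepsilon n$ places with probability at most $1/16$. The adversary can thus bring the laws of the data within total variation distance $1/16$, and the risk is at least $c\varepsilon$. This also completes the case $s=\infty$.

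*A family of laws.* Let $s<\infty$ and $\tau>0$. Choose $\xi$ with $s(\xi)=s$, and assume as before that $\xi_1=1$. Suppose that $u_*+v\in\mathcal C$, that $|v|\le\tau/2$, and that $\int_0^1v(x)\,dx_1=0$ for all $x_2,\dots,x_d$. Let $P^v$ be the law of $(X,u_*(X)+U)$ when $(X,U)$ has density
$$\frac14\Big(1+\frac{v(x)}{2\tau\alpha}1\{z>2\tau\}\Big),\qquad(x,z)\in I\times[-4\alpha,4\tau].\tag{A.7}$$

This density lies in $[1/8,3/8]$. The input density is $p=1+v/(4\alpha)\in[7/8,9/8]$. The integral of (A.7) over $z\le v(x)$ equals $\alpha+v(x)/4=\alpha p(x)$, and the conditional density on $[-4\alpha,v(x)]$ is at least $2/9$. Hence $P^v\in\mathcal M_\alpha$, with curve $u_*+v$.

*The term $(\tau\eta)^{s/(s+1)}$.* If $\eta>\tau^s$, this term is at most $\eta$. So assume that $0<\eta\le\tau^s$, and put
$$N=\lceil(\tau\eta)^{-1/(s+1)}\rceil,\qquad v(x)=c_1N^{-s}\sin(2\pi N\,\xi\cdot x).$$
Here $N^{-s}\le\tau^s\le\tau$. By Lemma A.3, $v$ meets the conditions above when $c_1$ is small.

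The vector $(U,X_2,\dots,X_d)$ has the same law under $P^0$ and $P^v$. Given this vector, couple the two versions of $X_1$ monotonically. Since $X_1$ is conditionally uniform under $P^0$, it moves by at most
$$\frac1{2\tau\alpha}\sup_x\Big|\int_0^{x_1}v(t,x_2,\dots,x_d)\,dt\Big|\le\frac{c_1N^{-s-1}}{\tau}\le c_1\eta.$$
As $u_*$ is Lipschitz, $(X,Y)$ moves by at most $\eta$ for small $c_1$. Thus $P^v\in\mathcal N(P^0;0,\eta)$, and the adversary can turn a sample from $P^0$ into a sample from $P^v$. Bias and risk are both at least $\|v\|/2\ge c(\tau\eta)^{s/(s+1)}$. This proves (3.1).

*The sampling terms.* Let $\mathcal S$ be isotropic. Fix a nonzero smooth $g$, compactly supported in $(0,1)^d$, with $|g|\le1$ and $\int g\,dx_1=0$. For signs $\theta_j$ indexed by $j\in\{0,\dots,N-1\}^d$, put
$$v_\theta(x)=c_1N^{-s}\sum_j\theta_j\,g(Nx-j).$$
By Lemma A.3, $u_*+v_\theta\in\mathcal C$ for small $c_1$. Assouad's lemma (Tsybakov (2009, Theorem 2.12)) gives a risk of at least $cN^{-s}$, provided that changing one sign changes the law of the sample by at most $1/2$ in total variation.

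First take $Y=u_*(X)+v_\theta(X)+U$, with $(X,U)$ as under $P^0$, and $N=\lceil n^{1/(s+d)}\rceil$. Changing one sign changes the sample law by at most $Cc_1nN^{-s-d}\le1/2$, for small $c_1$. The risk is therefore at least $cn^{-s/(s+d)}$. If $\tau<n^{-s/(s+d)}$, this is the larger term of $e_n(s)$.

Otherwise take the laws $P^{v_\theta}$, with $N=\lceil(n/\tau)^{1/(2s+d)}\rceil$. They are admissible because $N^{-s}\le\tau$. By (A.7), changing one sign gives a chi-squared divergence of at most $Cc_1^2N^{-2s-d}/\tau\le Cc_1^2/n$ per observation. For small $c_1$, the sample laws are within total variation distance $1/2$, and the risk is at least $c(\tau/n)^{s/(2s+d)}$. ∎
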